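\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{Prototypes for Continuous Data:\\ Set Cover with Sublinear Additive Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bien and Tibshirani select prototypes by solving a set cover problem, and
prove that randomized rounding comes within $n/e$ of the optimum on $n$
training points. We reduce this error to $o(n)$, in polynomial time,
whenever the features have a density in a fixed dimension $p$. The labels,
candidate prototypes and radii are arbitrary. For bounded densities with
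light tails, such as Gaussian mixtures, the error is
$n/(\log n)^{1/(p-1)-o(1)}$. For every $p\ge3$ this exponent is optimal
under the randomized Exponential Time Hypothesis. By contrast, randomized
rounding and greedy selection can lose nearly $n/e$ even on uniformly
distributed points. For such points we also locate, up to a factor of order
$\log\log\log n$, the dimension at which improving on $n/e$ stops being
possible.
\end{abstract}

\section{Introduction}
Consider training points $\X=\{\x_1,\ldots,\x_n\}\subset\RR^p$ with labels
$y_i\in\{1,\ldots,L\}$, together with candidates
$\Z=\{\z_1,\ldots,\z_m\}\subset\RR^p$. The prototype vector machine (PVM)
of \citet{BT09} summarizes class $l$ by a subset $\P_l$ of the candidates.
The balls around these candidates should contain most of class $l$ and
little else. Finding the best subsets is NP-hard, and the main guarantee of
\citet{BT09} is that randomized rounding of a linear program satisfies
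\begin{equation}\label{eq:old}
 E[OBJ]\le OPT_{LP}+n/e\le OPT_{IP}+n/e .
\end{equation}

Selecting nothing gives $OBJ=n$, so the error in (\ref{eq:old}) is more
than a third of the whole range of interest. For arbitrary dissimilarities
the constant $1/e$ cannot be lowered unless P${}={}$NP, by the construction
of \citet{Feige98}. A first-order improvement must therefore use something
about the data. We use one familiar assumption: the features have a density
in $\RR^p$. We show that the error can then be made $o(n)$, and we determine
its best possible rate up to factors of $\log\log n$.

Section \ref{sec:cores} replaces each ball by a slightly smaller set.
Section \ref{sec:solve} solves the resulting problem exactly and states our
main result, Claim \ref{cl:main}. Section \ref{sec:specific} describes its
scope, and Section \ref{sec:related} compares it with earlier work. Section
\ref{sec:examples} gives examples showing that the result is close to the
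best possible. All proofs are in the Appendix.

\subsection{The prize-collecting integer program}
Fix an $\ell_q$ norm $\|\cdot\|$ with $1\le q\le\infty$, so that
$\|\x\|_\infty\le\|\x\|\le p\|\x\|_\infty$. Let $B(\z,r)$ be the open ball
of radius $r$. We let each candidate have its own radius and write
$B_j=B(\z_j,r_j)$; the usual PVM has $r_j=\epsilon$ for all $j$. Identifying
candidates with their indices, the PVM minimizes
\[
 OBJ=\sum_{l=1}^L\sum_{j\in\P_l}C_l(j)
     +\Big|\Big\{i:\x_i\notin\bigcup_{j\in\P_{y_i}}B_j\Big\}\Big|,
\]
where $C_l(j)=\lambda+|\{i:\x_i\in B_j,\ y_i\ne l\}|$ and $\lambda\ge0$.
The minimum is $OPT_{IP}$, and $OPT_{LP}$ is the value of the linear
relaxation. As \citet{BT09} observe, the classes can be optimized
separately. Our algorithm uses only this fact and $C_l(j)\ge0$.

\section{Replacing balls by cores}
\label{sec:cores}
We replace each $B_j$ by a set of training points inside it, which we call
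its \emph{core}. We want the cores to
\begin{enumerate}
\item[(a)] retain almost all the coverage of an optimal solution,
\item[(b)] be attached to the nodes of a tree, and
\item[(c)] form few distinct unions at each node.
\end{enumerate}
Properties (b) and (c) permit dynamic programming. The tension is between
(a) and (c). We resolve it by letting the precision of a core depend on how
badly the tree cuts the ball, and not just on its radius.

\subsection{The construction}
The parameters are positive integers $G$ and $\Lambda$ and a power of two
$T\ge2$. Choose a cubical window in the feature space, and translate and
rescale it to $\Omega=[0,G)^p$. Keep up to $\Lambda$ training points from
each unit grid cell of $\Omega$. These points are \emph{retained}. Let $N_0$
be the number of other training points. Ignore candidates whose balls miss
$\Omega$.

Let $H$ be the power of two with $G\le H<2G$. For a \emph{shift}
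$a\in\{0,\ldots,H-1\}$, form a tree whose root is
$[-a,2H-a)^p\supseteq\Omega$. Each node is split into $2^p$ equal half-open
cubes, and the leaves are unit cells. Assign candidate $j$ to the smallest
node containing $B_j$, or to the root if there is none. Let $s_j$ be the
side length of this node.

Divide a node of side $s$ into \emph{tiles} of side $\max(1,s/T)$. For a
given class $l$, define the core of $j$ as follows.
\begin{itemize}
\item If $s_j\le T$, it consists of all retained class-$l$ points in $B_j$.
\item If $s_j>T$, it consists of the retained class-$l$ points in those
tiles of the assigned node whose closures lie in $B_j$.
\end{itemize}
A ball assigned to a node meets one of the hyperplanes bounding that node's
children. Unions of such balls have small boundary, and this gives (c).

\section{Solving the problem}
\label{sec:solve}
\subsection{A dynamic program}
Fix a class and a shift. Let $\U_Q$ be the family of unions of cores
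assigned to node $Q$, including the empty union. Let $c_Q(A)$ be the least
total cost of candidates assigned to $Q$ whose cores have union $A$. Both
are found by processing these candidates one at a time.

Let $V(Q,A)$ be the least cost plus penalty that can be incurred inside $Q$
when the points of $A$ are already covered by cores at proper ancestors.
Then
\begin{equation}\label{eq:dp}
 V(Q,A)=\min_{A'\in\U_Q}\Big\{c_Q(A')+
 \sum_{Q'\text{ child of }Q}V\big(Q',(A\cup A')\cap Q'\big)\Big\}.
\end{equation}
At a leaf, the sum is replaced by the number of its retained class-$l$
points outside $A\cup A'$.

\medskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
\begin{enumerate}
\item For each shift $a$ and class $l$, compute the cores and evaluate
$V(\text{root},\emptyset)$ by (\ref{eq:dp}), storing the states that occur.
The minimizing choices give $\P_l$.
\item Solve the PVM linear program and round it by conditional expectations.
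\item Return the best of these solutions, as measured by $OBJ$.
\end{enumerate}
\end{minipage}}
\medskip

Step 2 ensures $OBJ\le OPT_{LP}+n/e$ on every input. Step 1 gives the
following bound, which involves no probability model.

\begin{claim}\label{cl:det}
On every input, the algorithm returns a solution with
\[
 OBJ\le OPT_{IP}+N_0+180\,Lp^3\Lambda G^p\,\frac{1+\log T}{T}.
\]
Its running time is a polynomial in the input size and $(4G)^p$, multiplied
by
\[
 \min\Big\{2^{O_p(\Lambda T^{p-1}\log^3T)},\ 2^{O(\Lambda T^p)}\Big\}.
\]
\end{claim}

\subsection{Features with a density}
Let the $\x_i$ be independent with densities $g_i$, and put
\[
 \tau_n=\frac1n\sum_{i=1}^n
 P\big(\|\x_i\|_\infty\ge\log\log n\ \text{ or }\ g_i(\x_i)>\log\log n\big).
\]

\begin{claim}\label{cl:main}
Fix $p\ge2$. There is a choice of parameters, depending only on $n$ and
$p$, for which the algorithm runs in polynomial time and has the following
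property for all large $n$. With probability at least $1-\exp(-2n^{1/3})$
over the features,
\[
 OBJ\le OPT_{IP}+n\tau_n+
 \frac{L\,n\,(\log\log n)^{O_p(1)}}{(\log n)^{1/(p-1)}}
\]
holds simultaneously for all labels, candidates, radii and values of
$\lambda$.
\end{claim}

For an i.i.d.\ sample from \emph{any} density, $\tau_n\to0$. So for fixed
$L$ the Borel--Cantelli lemma gives $OBJ\le OPT_{IP}+o(n)$ almost surely.
If the densities are uniformly bounded and
$P(\|\x_i\|_\infty\ge R)=O(e^{-R})$ uniformly in $i$, then
$\tau_n=O(1/\log n)$ and the last term dominates. This covers Gaussian
mixtures. It also covers arbitrary points of a bounded set perturbed by
independent Gaussian noise of fixed variance.

The dimension may also grow slowly.

\begin{claim}\label{cl:grow}
Let $L$ be fixed, let the features be i.i.d.\ uniform on $[0,1]^p$, and
suppose $2\le p\le\log\log n/(4\log\log\log n)$. For suitable parameters the
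algorithm runs in polynomial time. With probability tending to one, it
achieves $OBJ\le OPT_{IP}+o(n)$ simultaneously for all labels, candidates,
radii and values of $\lambda$.
\end{claim}

\section{Problem-specific considerations}
\label{sec:specific}
\subsection{Dissimilarities}
Any increasing function of $\|\x-\z\|$ is allowed, since it has the same
balls. The distance induced by a Gaussian kernel is an example. The
rank-based dissimilarity of \citet{BT09} is also allowed, because it simply
gives each candidate its own radius. Our results do not cover general
dissimilarities such as tangent distance or string kernels.

\subsection{Choices made after seeing the data}
The event in Claim \ref{cl:main} concerns only the numbers of training
points in the grid cells. Thus $\Z$ may be $\X$ itself, or may include
centroids fitted to the data. The radius may be chosen by cross-validation,
and no model for the labels is needed.

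\section{Related Work}
\label{sec:related}
For general set systems, the best refinements of (\ref{eq:old}) that we know
depend on the optimal solution \citep{FIMN13,Jin21}. If that solution has
cost $c^*$ and covers $n^*$ points, the ratio greedy algorithm has error at
most $c^*\log(n^*/c^*)$. This is still $n/e$ when $n^*=n$ and $c^*=n/e$.

For arbitrary points in the plane, weighted cover by equal disks has an
approximation scheme \citep{LJ15}. Cover by equal balls in $\RR^3$ is
already APX-hard \citep{CG14}. \citet{BCM26} study geometric maximum
coverage. Their results include an approximation scheme for bounded VC
dimension that is parameterized by the number of selected sets. In our
setting that number can be of order $n$.

Partitioning random geometric inputs goes back to \citet{Karp77}. Shifted
grids are due to \citet{HM85}, and we use the shifted quadtree of
\citet{Arora98}. Dynamic programs over objects of many sizes appear in
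\citet{EJS05} and \citet{Chan03}. \citet{BCE17} combine shifting with
rounding to a grid in order to maximize the volume of a union of boxes. The
idea of adapting precision to the cut, so as to reach the exponent $p-1$, is
modeled on the travelling salesman algorithm of \citet{KNW21}. The
additional difficulty here is that cheap balls may overlap to any depth, so
we cannot list the selected balls that cross a cut. We count their unions
instead. The volume estimate behind this is a version of the parallel-volume
inequality of \citet{Kneser51}.

Our lower bounds use the grid embeddings of \citet{MS14} and
\citet{BBKMZ20} and the covering instances of \citet{Feige98}. The remaining
step is to realize these instances on a random sample.

\section{Examples on uniformly distributed data}
\label{sec:examples}
In this section the features are i.i.d.\ uniform on $[0,1]^p$, the norm is
Euclidean, and all radii equal $\epsilon$. One class suffices. The
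candidates, $\epsilon$ and $\lambda$ are chosen adversarially.

\subsection{Randomized rounding and greedy selection}
The improvement in Claim \ref{cl:main} cannot come from a better analysis of
the existing algorithms.

\begin{claim}\label{cl:old}
For each $\delta>0$, each sufficiently large fixed $p$ and all large $n$,
with probability at least $0.99$ there are $\Z,\epsilon,\lambda$ for which
the following all have $OBJ\ge OPT_{IP}+(1/e-\delta)n$: every outcome of
randomized rounding, the greedy algorithm of \citet{BT09}, and the ratio
greedy algorithm. There is also a choice with
$OPT_{IP}\ge OPT_{LP}+(1/e-\delta)n$.
\end{claim}

The last statement explains why Claim \ref{cl:main} is relative to
$OPT_{IP}$.

\subsection{The rate in fixed dimension}
Say that a randomized algorithm \emph{has error $E(n)$} if the following
holds for all large $n$. With probability at least $0.9$ over the sample,
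for every $\Z,\epsilon,\lambda$ it achieves $OBJ\le OPT_{IP}+E(n)$ with
probability at least $0.9$. Real coordinates are supplied to polynomially
many bits.

We assume the randomized Exponential Time Hypothesis (ETH). After
sparsification \citep{IPZ01}, it rules out bounded-error algorithms taking
time $2^{o(v)}$ on 3SAT formulas with $v$ clauses.

\begin{claim}\label{cl:rate}
Assume randomized ETH. For fixed $p\ge3$ and $\beta>1/(p-1)$, no
polynomial-time algorithm has error $n/(\log n)^\beta$.
\end{claim}

So the exponent in Claim \ref{cl:main} is exact.

\subsection{Growing dimension}
\begin{claim}\label{cl:dim}
Assume randomized ETH. Let $p=p(n)$ be efficiently computable, with
$p/\log\log n\to\infty$ and $p\le\sqrt{\log n}$. For no $\delta>0$ does a
polynomial-time algorithm have error $(1/e-\delta)n$.
\end{claim}

Together with Claim \ref{cl:grow}, this shows that the best error per point
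rises from $0$ to $1/e$ between dimensions of order
$\log\log n/\log\log\log n$ and slightly more than $\log\log n$.

\section{Discussion}
For features with a density in fixed dimension, the error $n/e$ of the PVM
guarantee can be replaced by $o(n)$. For bounded, light-tailed densities and
$p\ge3$, the best polynomial-time error is $n/(\log n)^{1/(p-1)+o(1)}$ under
randomized ETH.

The result has limits. It needs the density assumption, and on arbitrary
inputs we only retain (\ref{eq:old}). The convergence is slow, so we do not
propose the dynamic program as a practical replacement for greedy selection.
Finally, the lower bounds use the freedom to choose $\Z$ and $\lambda$. A
faster rate may be possible when $\Z=\X$ and $\lambda=1/n$.

\appendix
\section{Shrinking a union of balls}
Write $K^w$ for the set of points within $\ell_\infty$ distance $w$ of $K$.

\begin{lemma}\label{lem:shell}
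Take finitely many balls $B(\z_j,r_j)$, numbers
$0<\rho_j\le\min(r_j,\rho)$, and $\gamma\in(0,1)$. Put
$U=\bigcup_jB(\z_j,r_j)$ and $U'=\bigcup_jB(\z_j,r_j-\gamma\rho_j)$. For
every bounded measurable $K$,
\[
 \vol\big(K\cap(U\setminus U')\big)\le
 p\gamma\vol(K)+\vol(K^{\gamma\rho}\setminus K).
\]
\end{lemma}
\begin{proof}
It suffices to show
\begin{equation}\label{eq:contract}
 \vol(U'\cap K^{\gamma\rho})\ge(1-\gamma)^p\vol(U\cap K).
\end{equation}
First suppose $\rho_j=r_j$ for all $j$, and order the balls by decreasing
radius. For $\x\in U$, let $j$ index the first ball containing $\x$, and set
$\Phi(\x)=(1-\gamma)\x+\gamma\z_j$. This maps $U\cap K$ into
$U'\cap K^{\gamma\rho}$ and multiplies volume by $(1-\gamma)^p$ on each
piece.

It is also injective. Suppose $\Phi(\x)=\Phi(\x')$, where $\x$ uses ball $j$
and $\x'$ uses ball $i<j$. With $c=\gamma/(1-\gamma)$,
\[
 \|\x'-\z_i\|=\|(1+c)(\x-\z_i)-c(\x-\z_j)\|\ge(1+c)r_i-cr_j\ge r_i,
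\]
which is a contradiction. This proves (\ref{eq:contract}) in this case.

In general, $B(\z_j,r_j)$ is a countable union of balls of radius $\rho_j$
centered within distance $r_j-\rho_j$ of $\z_j$. Shrinking each by the
factor $1-\gamma$ puts it inside $B(\z_j,r_j-\gamma\rho_j)$. Apply the first
case to finite subfamilies and pass to the limit.
\end{proof}

\section{The error bound in Claim \ref{cl:det}}
\begin{proof}
Fix an optimal solution and a class $l$, and take the shift uniformly at
random. Let $Y$ be the set of retained class-$l$ points covered by the
optimal $\P_l$. Call a point of $Y$ \emph{lost} if it lies in no core of a
member of $\P_l$. The dynamic program is exact for the cores, and each core
lies in its ball. So the error is at most $N_0$ plus the number of lost
points, summed over classes.

\emph{The side of the assigned node.}
Put $\bar r_j=\min\{\max(r_j,1),G\}$. For all $s>0$,
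\begin{equation}\label{eq:cut}
 P(s_j\ge s)\le 6p\,\bar r_j/s.
\end{equation}
If $r_j>G$, this follows from $s_j\le2H<4G$. It is trivial for $s<2$ or
$s>2H$. Otherwise let $s'$ be the largest power of two below $s$, so that
$s/2\le s'\le H$. If $s_j\ge s$, a hyperplane of the shifted grid of side
$s'$ meets $B_j$. Each coordinate projection of $B_j$ contains at most
$2r_j+1$ integers, and $a$ is uniform modulo $s'$. The probability is
therefore at most $p(2r_j+1)/s'$, giving (\ref{eq:cut}).

\emph{The chance of losing a point.}
For $\x\in Y$ define
\[
 u(\x)=\max_{j\in\P_l:\ \x\in B_j}\frac{r_j-\|\x-\z_j\|+p}{\bar r_j},
\]
and let $j$ attain the maximum. Neither depends on the shift. If $\x$ is
lost, then $s_j>T$ and $r_j-\|\x-\z_j\|\le ps_j/T$, since the latter bounds
the diameter of a tile. Hence $u(\x)\bar r_j\le2ps_j/T$, and (\ref{eq:cut})
gives
\begin{equation}\label{eq:lost}
 P(\x\text{ is lost})\le\frac{12p^2}{T\,u(\x)}.
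\end{equation}

\emph{Few points have small $u$.}
For every $\gamma>0$,
\begin{equation}\label{eq:few}
 |\{\x\in Y:u(\x)\le\gamma\}|\le15p\gamma\,\Lambda G^p.
\end{equation}
As $|Y|\le\Lambda G^p$, we may assume $\gamma<1/(6p)$. Let
$J=\{j\in\P_l:\bar r_j\ge p/\gamma\}$, and note that $\bar r_j\le r_j$ on
$J$. If $u(\x)\le\gamma$, then $\x$ lies in a ball indexed by $J$, and
$\|\x-\z_j\|\ge r_j-\gamma\bar r_j$ for every $j\in J$. The unit cell of
$\x$ has diameter at most $p\le\gamma\bar r_j$, so it lies in
\[
 \Omega\cap\Big(\bigcup_{j\in J}B(\z_j,r_j+\gamma\bar r_j)\setminus
 \bigcup_{j\in J}B(\z_j,r_j-2\gamma\bar r_j)\Big).
\]
Apply Lemma \ref{lem:shell} with $\rho_j=\bar r_j$, $\rho=G$ and $3\gamma$
in place of $\gamma$. The volume of this set is at most
\[
 3p\gamma G^p+\big((1+6\gamma)^p-1\big)G^p\le15p\gamma G^p.
\]
Each cell has at most $\Lambda$ retained points, which proves (\ref{eq:few}).

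By (\ref{eq:lost}) and (\ref{eq:few}), the expected number of lost points is
at most
\begin{align*}
 \int_0^1\Big|\Big\{\x\in Y:u(\x)\le\frac{12p^2}{Tt}\Big\}\Big|\,dt
 &\le\Lambda G^p\int_0^1\min\Big\{1,\frac{180p^3}{Tt}\Big\}\,dt\\
 &\le180p^3\Lambda G^p\,\frac{1+\log T}{T}.
\end{align*}
Sum over classes. Some shift does at least as well as the average.
\end{proof}

\section{The running time in Claim \ref{cl:det}}
\begin{lemma}\label{lem:count}
At every node, $|\U_Q|\le2^{O_p(\Lambda T^{p-1}\log^2T)}$.
\end{lemma}
\begin{proof}
A leaf has $|\U_Q|\le2^\Lambda$. Let $Q$ have side $s\ge2$ and tiles of side
$w$, so $s/w\le T$. Fix any subfamily of the balls assigned to $Q$. Each of
them meets $Q$ and lies in no child, so it meets one of the $3p$ hyperplanes
bounding the children.

Call a tile \emph{full} if its closure lies in one ball of the subfamily.
Call it \emph{marginal} if it is not full but its closure meets the closure
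of such a ball. We show that there are $O_p(T^{p-1}\log T)$ marginal tiles.

Those touching a ball of radius at most $8pw$ lie within $O_p(w)$ of the
hyperplanes. There are $O_p(T^{p-1})$ of them.

Group the other balls by radius. For $R=16pw\,2^i$ and $0\le i\le\log_2T$,
group $i$ has radii in $(R/2,R]$, except that the last group has no upper
limit. Let $K$ be the part of $Q$ within distance $3R$ of the hyperplanes.
For the last group $R\ge s$, so $K=Q$. A marginal tile touching a ball of
group $i$ lies in
\[
 K\cap\Big(\bigcup_{j}B(\z_j,r_j+2pw)\setminus
 \bigcup_{j}B(\z_j,r_j-2pw)\Big),
\]
where the unions run over that group. The set $K$ is a union of $3p$ boxes,
with
\[
 \vol(K)=O_p(Rs^{p-1}),\qquad \vol(K^{4pw}\setminus K)=O_p(ws^{p-1}).
\]
Lemma \ref{lem:shell}, with $\rho_j=\rho=R/2$ and $\gamma=8pw/R$, bounds the
volume containing these tiles by $O_p(ws^{p-1})$. So each group accounts for
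$O_p(T^{p-1})$ tiles, as required.

Now describe the union of cores. Listing the marginal tiles takes
$O_p(T^{p-1}\log^2T)$ bits. They break the at most $T^{p-1}$ rows of tiles
in the first coordinate direction into $O_p(T^{p-1}\log T)$ runs. A non-full
neighbor of a full tile is marginal. So each run is either entirely full or
disjoint from all the balls, and one bit says which. If $s>T$, this
determines the union. If $s\le T$, a further $\Lambda$ bits per marginal
tile specify its covered points.
\end{proof}

\begin{proof}[Proof of the running time]
Consider the states $A$ at a node $Q$ of side $s$. An ancestor of side
greater than $Ts$ has a single tile containing $Q$. Its cores therefore
cover either all or none of the retained class-$l$ points of $Q$. There are
at most $\log_2T$ other proper ancestors. By Lemma \ref{lem:count}, the
number of states is at most
\[
 1+\Big(\max_{Q'}|\U_{Q'}|\Big)^{\log_2T}=2^{O_p(\Lambda T^{p-1}\log^3T)}.
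\]

For the second bound, if $s>T$ then each state and each member of $\U_Q$ is
determined by a subset of the $T^p$ tiles of $Q$. If $s\le T$, it is a
subset of at most $\Lambda T^p$ points.

There are fewer than $2G$ shifts and $O((4G)^p)$ nodes per tree. A tile is
tested for containment in a ball by checking its $2^p$ corners. Both bounds
now follow from (\ref{eq:dp}).
\end{proof}

\section{Random features}
Moving one training point changes $N_0$ by at most one. By McDiarmid's
inequality,
\begin{equation}\label{eq:mcd}
 P\big(N_0>E[N_0]+n^{2/3}\big)\le\exp(-2n^{1/3}).
\end{equation}
We also use the following bound. If independent events have total
probability at most $\nu$ and $\Lambda\ge e^2\nu$, then at least $\Lambda$
of them occur with probability at most
$\nu^\Lambda/\Lambda!\le e^{-\Lambda}$.

\begin{proof}[Proof of Claim \ref{cl:main}]
Put $R=\log\log n$. Use the window $[-R,R)^p$, with
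$G=\lfloor n^{1/p}\rfloor$ and $\Lambda=\lceil R^{p+2}\rceil$. Let $T$ be
the largest power of two with $\Lambda T^{p-1}\log^3T\le\log n$. The running
time is then polynomial, and $T\ge(\log n)^{1/(p-1)}/R^{O_p(1)}$.

Call $\x_i$ \emph{ordinary} if $\|\x_i\|_\infty<R$ and $g_i(\x_i)\le R$. In
the original coordinates a cell has volume at most $(4R)^p/n$. So its
expected number of ordinary points is at most $\nu=4^pR^{p+1}$, and
$\Lambda\ge e^2\nu$ for large $n$.

The number $N_0$ is at most the number of points that are not ordinary, plus
the number of ordinary points sharing a cell with at least $\Lambda$ other
ordinary points. Hence
\[
 E[N_0]\le n\tau_n+ne^{-\Lambda}\le n\tau_n+n/\log n.
\]
Combine this with (\ref{eq:mcd}) and Claim \ref{cl:det}, using $G^p\le n$.
\end{proof}

\begin{proof}[Proof of Claim \ref{cl:grow}]
Use the window $[0,1)^p$ and $G=\lceil n^{1/p}\rceil$, so that
$n\le G^p\le2n$ for large $n$. Let $T$ be the largest power of two not
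exceeding $(\log n)^{1/(p+1)}$, and let $\Lambda=\lceil\log T\rceil+8$. Then
$\Lambda T^p=O(\log n)$, so the running time is polynomial.

Each cell has expected count at most one, so $E[N_0]\le n/T$. By
(\ref{eq:mcd}) and Claim \ref{cl:det}, with probability tending to one the
error is $O(nLp^3\log^2T/T+n^{2/3})$. This is $o(n)$ because
$T\ge(\log\log n)^{4-o(1)}$ and $p\le\log\log n$.
\end{proof}

\section{Optimality of the exponent}
We use two published results. Write $\alpha(F)$ for the independence number
of a graph $F$.
\begin{enumerate}
\item[(i)] There are $c>0$ and a polynomial-time reduction from 3SAT with
$v$ clauses to a graph $F$ and an integer $k$. The graph has
$N\le v(\log v)^{O(1)}$ vertices, with degrees between $1$ and $3$.
Satisfiable formulas give $\alpha(F)\ge k$, and unsatisfiable ones give
$\alpha(F)\le k-cN$. This is the quasilinear PCP theorem \citep{Dinur07},
followed by the standard linear-size degree reductions \citep{PY91}. By
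taking copies we may assume $N\ge v$.
\item[(ii)] For fixed $p\ge3$, one can find such a graph in polynomial time
as a minor of the $p$-dimensional grid of side $M=N^{1/(p-1)+o(1)}$
\citep{MS14,BBKMZ20}. Since the degrees are at most three, this gives a
subdivision of $F$ in the grid.
\end{enumerate}

\begin{proof}[Proof of Claim \ref{cl:rate}]
Enlarge the grid tenfold and put a candidate at each integer point of the
subdivision. On one grid edge of each path representing an edge of $F$,
replace the ten unit steps by nine equal steps. Consecutive candidates are
now at distance $1$ or $10/9$, and all other pairs are at distance at least
$\sqrt2$.

The balls of radius $0.6$ thus have an intersection graph $F'$ obtained by
inserting an even number of vertices into each edge of $F$. Inserting two
vertices into an edge raises the independence number by exactly one. So
$\alpha(F')-\alpha(F)$ is a known integer.

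Rescale by a factor $\Theta_p(1/M)$ so that all balls lie in $[0,1]^p$. Let
$\kappa$ be their common volume. Let $\theta=\Theta_p(M^{-p})$ be the
smallest volume of a nonempty pairwise intersection. Set
$\lambda=n(\kappa-\theta/2)$. For a fixed selection $\P$,
\[
 E[OBJ]/n=1-\vol\Big(\bigcup_{j\in\P}B_j\Big)+(\kappa-\theta/2)|\P|.
\]
Deleting a selected ball that meets another selected ball lowers this by at
least $\theta/2$. The minimum is therefore $1-\theta\alpha(F')/2$. Its
values in the two cases of (i) lie on opposite sides of a known interval of
length
\[
 c\theta N/2=N^{-1/(p-1)-o(1)}.
\]

Choose $b<1$ with $b\beta>1/(p-1)$, and draw $n=\lceil2^{N^b}\rceil$ uniform
points. There are $2^{N^{O(1)}}$ selections. By Hoeffding's inequality, with
probability $1-o(1)$ all of them have $OBJ/n$ within $n^{-1/3}$ of its mean.
This deviation, the rounding of coordinates and of $\lambda$, and the assumed
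error $(\log n)^{-\beta}=O(N^{-b\beta})$ are all negligible compared with
the interval. The algorithm would thus decide satisfiability with bounded
error in time $2^{O(N^b)}=2^{o(v)}$.
\end{proof}

\section{Planting set systems in a uniform sample}
\begin{lemma}\label{lem:plant}
Fix $\Delta\ge2$ and $\eta\in(0,1)$. There are $c>0$ and $p_0$ such that the
following holds for large $n$, $p_0\le p\le\sqrt{\log n}$ and
$1\le N\le e^{cp}$. With probability at least $0.99$, a randomized
polynomial-time procedure finds a radius $\epsilon$ and disjoint $N$-point
groups in the sample such that
\begin{enumerate}
\item[(a)] at most $\eta n$ points belong to no group, and
\item[(b)] for every nonempty subset $S$ of a group with $|S|\le\Delta$, the
Euclidean $\epsilon$-ball around the centroid of $S$ meets $\X$ exactly in
$S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $A=4N/\eta$. Choose $\rho$ so that a ball of radius $\rho$ has volume
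$A/n$, and let $\epsilon^2=(1-1/(2\Delta))\rho^2$. Since
$\rho\le\sqrt p\,(A/n)^{1/p}$, the cube $I=[\rho,1-\rho]^p$ has volume
$1-o(1)$. Call $u\in I$ \emph{good} if the conclusion of (b) holds for every
nonempty $S\subseteq\X\cap B(u,\rho)$ with $|S|\le\Delta$.

Fix $u\in I$ and put $t=1/(10\Delta)$. Two independent uniform points of
$B(0,\rho)$ have inner product exceeding $t\rho^2$ in absolute value with
probability at most $2e^{-pt^2/2}$. Suppose no pair of the vectors $\x_i-u$,
for $\x_i\in B(u,\rho)$, does so. Expanding the square shows that each member
of $S$ has squared distance at most
\[
 (1-1/|S|+4t)\rho^2<\epsilon^2
\]
from the centroid of $S$.

The expected number of pairs $(S,\x)$ with $\x\in\X\setminus S$ lying in the
$\epsilon$-ball of $S$ is at most $\Delta A^{\Delta+1}(\epsilon/\rho)^p$.
Therefore
\[
 P(u\text{ is not good})\le\pi:=2A^2e^{-pt^2/2}
 +\Delta A^{\Delta+1}\Big(1-\frac1{2\Delta}\Big)^{p/2}.
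\]
For small enough $c$, this tends to zero as $p\to\infty$.

The integral of $|\X\cap B(u,\rho)|$ over all $u\in\RR^p$ equals $A$. Let
$D$ be the part of this integral coming from points that are outside $I$ or
not good. For $u\in I$ the count has mean $A$ and second moment at most
$2A^2$. By Cauchy--Schwarz,
\[
 E[D]\le A\big(1-\vol(I)+\sqrt{2\pi}\big)\le\eta A/400
\]
for large $p_0$ and $n$. So $D\le\eta A/2$ with probability at least
$0.995$.

On this event, any $Y\subseteq\X$ with $|Y|\ge\eta n$ satisfies
\[
 \int_{u\text{ good}}|Y\cap B(u,\rho)|\,du\ge\eta A-D\ge2N.
\]
The integrand is at most $n$. Hence a uniform $u\in I$ is good and has
$|Y\cap B(u,\rho)|\ge N$ with probability at least $1/n$. Goodness can be
tested in time $n^{O(\Delta)}$.

Let $Y$ be the ungrouped points. While $|Y|\ge\eta n$, draw up to $n^2$
centers to find such a $u$, and make $N$ points of $Y\cap B(u,\rho)$ into a
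group. The chance of any failure is at most $ne^{-n}$.
\end{proof}

By placing candidates at centroids, we can thus copy onto every group any
set system with $N$ elements and sets of size at most $\Delta$. The PVM
becomes the disjoint union of these copies. The ungrouped points are left
uncovered by every solution.

\begin{proof}[Proof of Claim \ref{cl:old}]
For integers $h$ and $k$, take as elements the pairs $(F,i)$, where $F$ is
an $h$-subset of $\{1,\ldots,kh\}$ and $1\le i\le k+1$. Let $N$ be their
number. There are $kh$ \emph{decoys} $\{(F,i):j\in F\}$, each of size $N/k$.
There are also $k+1$ \emph{slices}, obtained by fixing $i$, each of size
$N/(k+1)$. Put $\lambda=N/(ek)$.

The slices give objective $(1+1/k)N/e$. Any $tk$ decoys give objective
\[
 N\left(\frac te+\binom{kh-tk}{h}\Big/\binom{kh}{h}\right).
\]
Choose $h$ and then $k\ge1/\eta$ large. For $t\le e$ this is at least
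$N(t/e+e^{-t}-\eta)\ge(2/e-\eta)N$. For $t>e$ it exceeds $N$.

In the linear program, weight $1/h$ on each decoy gives value $N/e$. Each
set costs at least $1/e$ per element, and each slice costs strictly more. So
the optimal value is $N/e$, and no optimal solution puts weight on a slice.
Randomized rounding therefore selects only decoys.

Since all costs are equal, both greedy rules select a set covering the most
new points. After any selection of decoys, each slice covers a fraction
$1/(k+1)$ of the uncovered elements, while the average decoy covers $1/k$.
So the greedy rules also select only decoys.

Apply Lemma \ref{lem:plant} with $\Delta=N$ and $p$ large. Each algorithm
loses at least $(1/e-2\eta)(1-\eta)n$. Deleting the slices gives the same
lower bound on $OPT_{IP}-OPT_{LP}$. Take $\eta=\delta/3$.
\end{proof}

The next lemma is the construction of \citet{Feige98}, stated with costs and
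bounded set sizes. We include the argument for completeness.

\begin{lemma}\label{lem:feige}
For each $\eta>0$ there is $\Delta$ such that, for set systems on $N$
elements with sets of size at most $\Delta$ and a common cost $\lambda$, it
is NP-hard to distinguish $OPT_{IP}\le N/e$ from
$OPT_{IP}\ge(2/e-\eta)N$.
\end{lemma}
\begin{proof}
For each $\sigma>0$, it is NP-hard to distinguish value $1$ from value at
most $\sigma$ in biregular projection games whose degrees and alphabet sizes
depend only on $\sigma$ \citep{Raz98,Feige98}. Let the two sides be
$\mathcal A$ and $\mathcal B$, with projections
$\pi_{ab}:\Sigma_{\mathcal A}\to\Sigma_{\mathcal B}$.

The elements are tuples $(b,a_1,\ldots,a_h,\phi)$. Here $b\in\mathcal B$,
the $a_i$ are neighbors of $b$ with repetition allowed, and
$\phi:\Sigma_{\mathcal B}\to\{1,\ldots,h\}$. For each $a\in\mathcal A$ and
$x\in\Sigma_{\mathcal A}$, the set $(a,x)$ contains the element if $a_i=a$
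and $\phi(\pi_{ab}(x))=i$ for some $i$. These sets have bounded size. Put
$\lambda=N/(e|\mathcal A|)$.

A satisfying labeling gives $|\mathcal A|$ sets that cover everything, at
cost $N/e$.

Suppose instead that the value is at most $\sigma$, and select
$t|\mathcal A|$ sets. We may assume $t\le e$. Let $S_a$ be the list of
labels selected at $a$, and draw a uniform element. For any $k\ge1$, some
$S_{a_i}$ has more than $k$ labels with probability at most $he/k$.

Two given lists $S_{a_i},S_{a_{i'}}$, with $i\ne i'$, have size at most $k$
and intersecting projections with probability at most $k^2\sigma$. To see
this, label each $a$ randomly from $S_a$, and label each $b$ by projecting a
random label from the list of a random neighbor. This satisfies an expected
fraction of edges that is at least $k^{-2}$ times the probability in
question.

When the projections are disjoint, the probability over $\phi$ that the
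element is uncovered is at least $(1-1/h)^{\sum_i|S_{a_i}|}$. By Jensen's
inequality, the uncovered fraction is at least
\[
 (1-1/h)^{ht}-he/k-h^2k^2\sigma .
\]
Choose $h$, then $k$, then $\sigma$ so that this is at least $e^{-t}-\eta$
for all $t\le e$. Finally, $t/e+e^{-t}\ge2/e$.
\end{proof}

\begin{proof}[Proof of Claim \ref{cl:dim}]
Take $\eta<\delta/2$. Lemma \ref{lem:feige} turns a formula with $v$ clauses
into a system with $v\le N\le v^{O(1)}$ elements, after taking copies if
necessary. Choose $b>0$ so that $N^b=o(v)$, and draw
$n=\lceil2^{N^b}\rceil$ uniform points. Since $p/\log\log n\to\infty$, we
have $N\le e^{cp}$ for large $N$. Use Lemma \ref{lem:plant} to copy the
system onto every group.

If the formula is satisfiable, then $OPT_{IP}\le(1/e+\eta)n$, and the
algorithm returns $OBJ\le(2/e+\eta-\delta)n$. If it is not, every solution
has $OBJ\ge(2/e-\eta)n$. These ranges are disjoint. So satisfiability would
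be decided with bounded error in time $n^{O(1)}=2^{o(v)}$.
\end{proof}

\end{document}
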